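# Lower Bounds for the Maximum Overlap of Convex Polytopes under Translation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two convex polygons can be translated to a position of maximum overlap in linear time. We prove that the same task takes $\Omega(n\log\log n)$ time for two convex polyhedra with $n$ facets in $\mathbb{R}^3$, even if their boundary complexes are given. The bound needs no complexity assumption. It holds for randomized real-RAM algorithms, without the floor function, in which each computed number depends on $O(1)$ root extractions of constant degree. It also holds if an additive error $\varepsilon$ is allowed, provided that $\varepsilon$ is part of the input and the time bound is independent of $\varepsilon$. The overlap at a given translation can be computed in linear time, so in this model maximizing the overlap is strictly harder than evaluating it.

For fixed $d\ge5$ we prove a reduction. Suppose that maximum overlap, or volume, can be approximated to inverse-polynomial error on a word RAM with an exponent below $\lfloor (d+1)/3\rfloor$. Then satisfiability of CNF formulas with $N$ variables and polynomially many clauses of unbounded width can be decided in $2^{(1-\Omega(1))N}$ time.

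## 1 Introduction

A basic way to compare two convex shapes is to translate one of them until the volume of their intersection, called the *overlap*, is largest. The overlap is a log-concave function of the translation, so one can search for the optimum by evaluating it repeatedly. This paper asks whether the search must cost more than a constant number of evaluations, and how the cost must grow with the dimension.

For two convex polygons with $n$ edges, de Berg et al. [7] gave an $O(n\log n)$-time algorithm. Chan and Hair [8] reduced this to $O(n)$ expected time when the edges are given in boundary order. In the plane, therefore, maximization is no harder than evaluation.

For polytopes with $n$ facets in $\mathbb{R}^d$, Ahn, Cheng and Reinbacher [3] improved on earlier work of Ahn, Brass and Shin [2]. They obtained running times of $O(n^{\lfloor d/2\rfloor+1}\log^d n)$ in general and $O(n\log^{3.5}n)$ in $\mathbb{R}^3$, with high probability. Their algorithm has an arbitrarily small additive error $\varepsilon$, which does not affect these bounds. They asked whether the running time can be brought down to the worst-case size $\Theta(n^{\lfloor d/2\rfloor})$ of a polytope.

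In $\mathbb{R}^3$ that would mean linear time. Constructing a polyhedron from unordered planes already takes $\Omega(n\log n)$ time, so the question is of interest when the boundary complexes are supplied, as in [8]. One evaluation then takes $O(n)$ time by Chazelle's intersection algorithm [9], and parametric search finds the exact optimum in $O(n\,\mathrm{polylog}\,n)$ time [8]. We know of no earlier superlinear lower bound in this setting.

Lower bounds are known for some related problems. Abrahamsen et al. [1] proved conditional bounds for the overlap of non-convex polygons. Erickson [12] proved bounds for convex hull problems in a model of sidedness queries, and 3SUM-hardness in $\mathbb{R}^5$. Knauer, König and Werner [16] showed that norm maximization over a polytope is W[1]-hard in the dimension.

Our main result is that linear time is impossible in $\mathbb{R}^3$. For polyhedra with $n$ and $m\le n$ facets, finding an optimal translation takes $\Omega(n\log\log m)$ expected time (Theorem 1). The model is the real RAM with $+,-,\times,/$, comparisons and random numbers. Roots of constant-degree polynomials may be extracted, provided that each computed number depends on $O(1)$ extractions. This suffices to compute, test and report optimizers of the overlap, but it excludes, for example, long sums of radicals. The bound also applies to approximation algorithms whose running time is independent of $\varepsilon$.

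Our second result concerns $d\ge5$ and inputs with $O(\log n)$-bit coefficients. An exponent below $\lfloor(d+1)/3\rfloor$, even with inverse-polynomial error, would give an exponential speedup for CNF satisfiability with clauses of unbounded width (Theorem 2). For $d=5$ this threshold equals $\lfloor d/2\rfloor=2$. The 3SUM hypothesis and the Exponential Time Hypothesis have recently been refuted [4, 17]; see also Fischer [14] on geometric problems. We use neither hypothesis. The new satisfiability algorithms concern fixed clause width, and we know of no exponential speedup for polynomially many clauses of unbounded width. We state Theorem 2 as an implication.

## 2 Preliminaries

We translate $P_1$ and keep $P_2$ fixed. The overlap of a translation $\alpha$ is $\mathrm{vol}((P_1+\alpha)\cap P_2)$. A translation is *$\varepsilon$-optimal* if its overlap is within $\varepsilon$ of the maximum.

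By Prékopa's theorem [18], integrating some variables out of a log-concave function gives a log-concave function. In particular, the overlap is log-concave in $\alpha$. If a log-concave function is positive at a point and has derivative zero there, that point is a global maximum.

**Lemma 1** *Suppose that $P_1$ and $P_2$ are invariant under the map that fixes one coordinate and negates all the others. Then projecting a translation onto the axis of that coordinate does not decrease its overlap.*

*Proof.* A translation and its image under the map have the same overlap. The projection is their midpoint, and the overlap is log-concave. ◻

An *algebraic computation tree* has arithmetic nodes and three-way sign tests. Each node operates on the inputs, on real constants, and on values computed at its ancestors. We use Ben-Or's theorem [6] in the following form.

**Lemma 2** *If a tree of depth $T$ decides membership in $X\subseteq\mathbb{R}^k$, then $X$ has $2^{O(k+T)}$ connected components.*

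For a fixed input size, an algorithm in our model with a discrete output unfolds into a tree that uses only $+,-,\times$ and sign tests, at a constant factor in depth. Divisions are removed by storing numerators and denominators. A number that depends on $O(1)$ roots is stored as a quotient of polynomials in those roots, reduced modulo their defining equations. It then has $O(1)$ coefficients, none of which involves a root. An arithmetic operation updates the coefficients in $O(1)$ steps. A comparison is a first-order statement of constant size about them, so quantifier elimination decides it in $O(1)$ steps [5].

From now on all trees are of this kind. Every test evaluates a polynomial in the inputs, and we delete tests of the zero polynomial. A randomized algorithm is a probability distribution over trees. A *straight-line program* is a tree without tests.

We use positive parameters $\delta_1,\delta_2,\ldots$ of rapidly decreasing size. A statement holds *for steep $\delta$* if it holds whenever each $\delta_l$ is below a suitable positive threshold, which may depend on $\delta_1,\ldots,\delta_{l-1}$. If finitely many statements hold for steep $\delta$, so does their conjunction.

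## 3 Overview

In our instances, $P_1$ is a very flat pyramid with $\Theta(n)$ lateral edges. By symmetry, it suffices to slide $P_1$ along the $x$-axis. As it slides, it is cut by facets of $P_2$ with different tilts $\theta$. The optimum is located by comparing one input number $W$ with thresholds, each of which contains a sum of the form $\sum_i c_i/(1-\theta q_i)$.

The thresholds form nested clusters. Every cluster has $r$ subclusters, and each level is much finer than the one before. The scales are chosen after the computation tree, so no approximation built into the tree is accurate enough. To distinguish inputs inside a cluster, the tree must test a polynomial whose leading term vanishes identically at the threshold of that cluster. We say that such a test *hits* the cluster.

We show that a polynomial which hits half of the $r$ subclusters of a cluster costs $\Omega(n\log r)$ operations. Now consider a tree whose depth is below this bound. If it could go from hitting a cluster to hitting a typical subcluster in $O(n/r)$ further steps, we could merge these continuations and obtain such a polynomial too cheaply. So a typical level costs $\Omega(n/r)$ steps, which is too much when there are $r^2$ levels. Taking $r\approx(\log m)^{1/3}$ gives the theorem.

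The bound $\Omega(n\log r)$ is in the spirit of Strassen's bound for multipoint evaluation [20]. Nested infinitesimals appear in the lower bounds of Erickson and Seidel [13] and of Grigoriev et al. [15]. Here the bound is applied to several branches of the tree at once, at parameter values that describe no polyhedra. This is how we get a superlinear bound on instances whose answers can be checked in linear time.

## 4 The lower bound in three dimensions

Let $m\le n$, with $m$ larger than a suitable absolute constant. Set
$$h=\lfloor (n-1)/4\rfloor,\qquad r=\lceil(\log m)^{1/3}\rceil,\qquad L=r^2 .$$
Then $r^L=m^{o(1)}$. A *word* is a sequence $v=v_1\cdots v_l$ over $\{1,\ldots,r\}$ of length $|v|=l\le L$. It is *full* if $l=L$. The *children* of a word $v$ that is not full are $v1,\ldots,vr$.

### 4.1 The instances

An instance is described by the real parameters
$$\xi=(\omega_1,\ldots,\omega_{2h},q_1,\ldots,q_{2h}),\qquad W,\qquad \delta=(\delta_1,\ldots,\delta_{L+2}).$$
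Write $\eta=\delta_{L+1}$ and $\varepsilon=\delta_{L+2}$. Call $\xi$ *admissible* if $0<q_1<\cdots<q_{2h}<1/10$, every $\omega_i$ is positive, and $0.99<\sum_i\omega_i<1.01$. The admissible vectors form a non-empty open set.

Define the norm $\|(y,z)\|=\sum_i\omega_i|y-q_iz|$, and let
$$P_1=\{(x,y,z):\ 0\le x\le\eta\,(W-\|(y,z)\|)\}.$$
For $W>0$ this is a pyramid with $4h+1\le n$ facets. Its base has the vertices $\pm W(q_i,1)/\|(q_i,1)\|$. Using prefix sums, we can compute its boundary complex from the parameters in $O(n)$ time.

For every word $v$, put
$$s_v=\sum_{l\le|v|}v_l\,\delta_l,\qquad \theta_v=\sum_{l\le|v|}v_l\,\delta_l^3 .$$
Define the affine functions $Y(x)=1-2x$ and $Z_u(x)=1+x-x^2+(x-s_u)^2$, and let
$$P_2=\{(x,y,z):\ |y|\le Y(x),\ \ |z-\theta_uy|\le Z_u(x)\text{ for every full word }u\}.$$
For steep $\delta$ this is a polytope with at most $2r^L+2\le m$ facets. Its boundary complex can be built by brute force in $m^{o(1)}$ time.

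Finally, define
$$A(s)=\frac{(1-2s)(3+8s-8s^2)}{2(1+6s-6s^2)},\qquad B(s)=\frac{(1-2s)(1+s-s^2)^2}{2(1+6s-6s^2)}.$$
The *threshold* of a word $v$ is
$$\beta_v=\sum_{i=1}^{2h}\omega_i\left(A(s_v)(1-\theta_vq_i)-\frac{B(s_v)\,q_i^2}{1-\theta_vq_i}\right).\tag{1}$$
It is a rational function of $\xi$ and $\delta_1,\ldots,\delta_{|v|}$. Setting $\delta_{|v|+1}=0$ in $\beta_{vj}$ gives $\beta_v$. For a full word $u$, let $I_u$ be the instance $(\xi,W,\delta)$ with $W=\beta_u$.

**Lemma 3** *Let $\xi$ be admissible and let $u$ be a full word. For steep $\delta$, the $x$-coordinate of every $\varepsilon$-optimal translation for $I_u$ is closer to $s_u$ than to $s_{u'}$ for any other full word $u'$.*

*Proof.* Let $S_x=\{(y,z):(x,y,z)\in P_2\}$ and
$$\Phi(x)=\int_{S_x}\max\{0,\,W-\|(y,z)\|\}\,dy\,dz .$$
The function $\Phi$ is log-concave. We first show that $s_u$ is its only maximizer.

Suppose that $u'$ first differs from $u$ in position $l$. For steep $\delta$,
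$$|\theta_u-\theta_{u'}|\le2r\delta_l^3<\delta_l^2/4\le(s_u-s_{u'})^2=Z_{u'}(s_u)-Z_u(s_u).$$
Since $Y(s_u)<1$, the constraints of $u'$ are redundant for $x$ near $s_u$. For such $x$, the section $S_x$ is the parallelogram $|y|\le Y$, $|z-\theta_uy|\le Z$, where $Z=Z_u$.

Both $Y$ and $Z$ are close to $1$, so the norm is less than $1.2$ on $S_x$. The number $W$ is close to $\sum_i\omega_i(3-q_i^2)/2>1.4$. Hence the integrand is positive on $S_x$.

Put $\mu_i=1-\theta_uq_i$ and substitute $\zeta=z-\theta_uy$. As $q_iZ<\mu_iY$,
$$\int_{S_x}|y-q_iz|\,dy\,dz=\int_{-Z}^{Z}\int_{-Y}^{Y}|\mu_iy-q_i\zeta|\,dy\,d\zeta=\int_{-Z}^{Z}\Big(\mu_iY^2+\frac{q_i^2\zeta^2}{\mu_i}\Big)d\zeta .$$
Therefore, near $s_u$,
$$\Phi=4WZY-\sum_i\omega_i\Big(2ZY^2\mu_i+\frac{2Z^3q_i^2}{3\mu_i}\Big).\tag{2}$$
At $x=s=s_u$ we have $Z=1+s-s^2$, $Z'=Y=1-2s$ and $Y'=-2$. It follows that
$$(ZY)'=-(1+6s-6s^2),\qquad (ZY^2)'=2A(s)(ZY)',\qquad Z^2Z'=-2B(s)(ZY)'.$$
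Differentiating (2) gives $\Phi'(s_u)=4(ZY)'\,(W-\beta_u)=0$, so $s_u$ maximizes $\Phi$. The maximizers of $\Phi$ form an interval. The polynomial (2) is not constant, because its coefficient of $x^3$ is negative. So $s_u$ is the only maximizer.

The overlap of the translation $(t,0,0)$ is
$$F(t)=\eta\int_0^W\mathrm{area}\big(S_{t+\eta\lambda}\cap\{\|\cdot\|\le W-\lambda\}\big)\,d\lambda .$$
With $S_t$ in place of $S_{t+\eta\lambda}$, the integral equals $\Phi(t)$. The polytope $P_2$ has no facet orthogonal to the $x$-axis, so $x\mapsto S_x$ is uniformly continuous with respect to the area of the symmetric difference. Hence $\Phi$ is continuous with compact support, and $F/\eta\to\Phi$ uniformly as $\eta\to0$.

Neither $\Phi$ nor the points $s_{u'}$ depend on $\eta$ or $\varepsilon$. If first $\eta$ and then $\varepsilon$ are small enough, every $t$ with $F(t)\ge\max F-\varepsilon$ is therefore as close to $s_u$ as we wish. By Lemma 1, the $x$-coordinate of an $\varepsilon$-optimal translation is such a $t$. ◻

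### 4.2 Tests that hit a word

Let $g$ be a non-zero rational function of $\xi,W,\delta_1,\ldots,\delta_l$. Set $g^{[l]}=g$. For $i=l,\ldots,1$, let $g^{[i-1]}$ be the coefficient of the lowest power of $\delta_i$ in the Laurent expansion of $g^{[i]}$. These *initial forms* are non-zero, and $(g_1g_2)^{[i]}=g_1^{[i]}g_2^{[i]}$. The initial forms of a polynomial are polynomials.

Suppose that $g$ does not involve $W$. Then for almost every $\xi$ and for steep $\delta$, the value $g(\xi,\delta)$ is defined and has the same non-zero sign as $g^{[0]}(\xi)$. For a polynomial, this holds because its lowest-order term in each $\delta_i$ dominates. For a rational function, apply this to the numerator and the denominator.

Let $f$ be a non-zero polynomial in $(\xi,W,\delta)$, and let $v$ be a word of length $l$. Let $f_v$ be the rational function obtained by substituting $W=\beta_v$ in $f^{[l]}$. We say that $f$ *hits* $v$ if $f_v$ is identically zero.

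**Lemma 4** *Suppose that $f$ does not hit $v$.*

(i) *Then $f$ hits no word that extends $v$.*

(ii) *For almost every $\xi$ and for steep $\delta$, the polynomial $f$ has the same sign on all instances $I_u$ such that $u$ extends $v$.*

*Proof.* Let $l=|v|<L$. Write
$$f^{[l+1]}=\delta_{l+1}^{\,e}\big(f^{[l]}+\delta_{l+1}\,g\big),$$
where $g$ is a polynomial. Substitute $W=\beta_{vj}$, which is a power series in $\delta_{l+1}$ with constant term $\beta_v$. The bracket becomes a power series with constant term $f_v\ne0$. Hence $f_{vj}\neq0$ and $(f_{vj})^{[l]}=f_v$. Induction gives (i), and also $(f_u)^{[0]}=(f_v)^{[0]}$ for every full word $u$ extending $v$.

The threshold $\beta_u$ does not involve $\delta_{L+1}$ or $\delta_{L+2}$, so the same argument gives $(f|_{W=\beta_u})^{[L]}=f_u$. The sign of $f$ on $I_u$ is therefore that of $(f_v)^{[0]}(\xi)$, which does not depend on $u$. ◻

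### 4.3 The cost of hitting many children

Hitting a word is an algebraic identity, so it remains valid for inadmissible $\xi$. The next proof uses negative weights $\omega_i$ and large values $q_i$.

**Lemma 5** *There are absolute constants $\kappa\in(0,1)$ and $\kappa'$ with the following property. If a straight-line program computes a non-zero polynomial $f$ that hits $J\ge2$ children of one word, then its length is at least $\kappa h\log(J-1)-\kappa'h$.*

*Proof.* Let $l$ be the length of the children. Fix small positive values of $\delta_1,\ldots,\delta_l$ such that $f^{[l]}$ becomes a non-zero polynomial $g(\xi,W)$, and such that $B(s_{v'})>0$ for every child $v'$.

The children have distinct positive values of $\theta$. Let $p_1<\cdots<p_J$ be the reciprocals of these values for the $J$ children that are hit. By (1), their thresholds have the form
$$b_j(\xi)=\sum_{i=1}^{2h}\omega_i\left(A_j\Big(1-\frac{q_i}{p_j}\Big)+\frac{C_j\,q_i^2}{q_i-p_j}\right),$$
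where $A_j$ and $C_j>0$ are constants. We have $g(\xi,b_j(\xi))=0$ wherever $b_j$ is defined.

Fix $\gamma>0$ smaller than every gap $p_{j+1}-p_j$. For a map $\sigma:\{1,\ldots,h\}\to\{1,\ldots,J-1\}$, let $V_\sigma$ be the set of all $\xi$ such that, for $1\le i\le h$,
$$1<\omega_{2i-1}<2,\qquad -2<\omega_{2i}<-1,$$
$$p_{\sigma(i)}<q_{2i-1},\qquad q_{2i-1}+\gamma<q_{2i}<p_{\sigma(i)+1}.$$
These sets are non-empty, open, bounded and pairwise disjoint.

Consider the two fractions in $b_j$ that belong to a pair $q_{2i-1},q_{2i}$, each multiplied by its weight.

- If the pair lies to the right of $p_j$, the first term is positive and tends to $+\infty$ as $q_{2i-1}\to p_j$. The second is bounded, because $q_{2i}-p_j>\gamma$.
- If the pair lies to the left of $p_j$, the second term is positive and tends to $+\infty$ as $q_{2i}\to p_j$. The first is bounded, because $p_j-q_{2i-1}>\gamma$.

Thus $b_j$ is bounded from below on $V_\sigma$, and it tends to $+\infty$ whenever some $q_i$ approaches $p_j$ within $V_\sigma$.

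Choose $W_0$ so large that all the sets
$$U_\sigma=\{(\xi,W):\ \xi\in V_\sigma,\ \max_jb_j(\xi)<W<W_0\}$$
are non-empty. They are open, bounded and pairwise disjoint, and no $q_i$ equals any $p_j$ on their closures. Every boundary point of $U_\sigma$ therefore satisfies $W=b_j(\xi)$ for some $j$, or is a zero of
$$e(\xi,W)=(W_0-W)\prod_{i=1}^{2h}(\omega_i^2-1)(\omega_i^2-4)\prod_{i=1}^{h}(q_{2i}-q_{2i-1}-\gamma).$$
So $eg$ vanishes on the boundary of every $U_\sigma$. As $eg$ is a non-zero polynomial, there is a number $\rho>0$ such that every $U_\sigma$ contains a point where $|eg|>2\rho$.

By the definition of initial forms, we can now fix $\delta_{l+1},\ldots,\delta_{L+2}$, one after another, so that $|ef/M-eg|<\rho$ on the closures of all the $U_\sigma$. Here $M>0$ is the value of a monomial in these parameters. The set
$$X=\{(\xi,W):\ |ef|>\rho M\}\subseteq\mathbb{R}^{4h+1}$$
meets every $U_\sigma$ and avoids its boundary. Hence $X$ has at least $(J-1)^h$ connected components. Membership in $X$ is decided by the given program and $O(h)$ further steps, so Lemma 2 gives the bound. ◻

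### 4.4 The cost of descending through the levels

**Lemma 6** *Consider a tree with input $(\xi,W,\delta)$ and depth at most $T=\frac{\kappa}{2}h\log r$, whose leaves are labelled with full words. For almost every $\xi$ and for steep $\delta$, the tree outputs $u$ on input $I_u$ for at most a quarter of the full words $u$.*

*Proof.* There are finitely many tests and words, so we may assume that the conclusion of Lemma 4(ii) holds for every test and every word that it does not hit.

Fix a word $v$. All instances $I_u$ with $u$ extending $v$ follow the same path until it first reaches a test that hits $v$. Let $\tau(v)$ be this test and let $D(v)$ be its depth. If the common path ends at a leaf without meeting such a test, set $D(v)=\infty$.

By Lemma 4(i), a test that hits $vj$ also hits $v$. Hence $D(vj)\ge D(v)$. If $D(vj)$ is finite, the path to $\tau(vj)$ passes through $\tau(v)$.

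Suppose that $v$ is not full and $D(v)$ is finite. We claim that at most $r/2$ children of $v$ satisfy
$$D(vj)\le D(v)+h/r.\tag{3}$$
The paths from the root to the tests $\tau(vj)$ of these children have at most $T+h$ nodes in their union, apart from the tests themselves. The arithmetic nodes of the union, ordered by depth, form a straight-line program that computes all the polynomials tested at these $\tau(vj)$. At most $r\le h$ further steps compute their product.

Initial forms are multiplicative, so the product hits every child that satisfies (3). If there were more than $r/2$ such children, Lemma 5 would give
$$T+2h\ge\kappa h\log(r/2-1)-\kappa'h .$$
This is false for large $r$, which proves the claim.

Now choose a full word $u$ uniformly at random, one letter at a time. Call the step from $v$ to $vj$ *long* if $D(vj)=\infty$ or $D(vj)>D(v)+h/r$. Whatever the earlier letters are, each step is long with probability at least $1/2$. By the Chernoff bound, with probability at least $1-e^{-(L-1)/8}$, at least $(L-1)/4$ of the first $L-1$ steps are long.

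For large $r$ we have $\frac{L-1}{4}\cdot\frac hr>T$. So in this event the prefix $v$ of $u$ of length $L-1$ has $D(v)=\infty$. The instances of all $r$ children of $v$ then reach the same leaf, which is correct for at most one of them. The tree is therefore correct with probability at most $e^{-(L-1)/8}+1/r\le1/4$. ◻

**Theorem 1** *There are constants $c>0$ and $m_0$ such that the following holds for $m_0\le m\le n$. Consider a randomized real-RAM algorithm, without the floor function, in which each computed number depends on $O(1)$ root extractions of constant degree. It receives a number $\varepsilon>0$ and the boundary complexes of two convex polyhedra in $\mathbb{R}^3$ with at most $n$ and $m$ facets. Suppose that, on every input, it returns an $\varepsilon$-optimal translation with probability at least $2/3$. Then its expected running time on some input is at least $c\,n\log\log m$. The constants depend only on the bounds on root extraction.*

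*Proof.* Suppose that the expected time is smaller on every input. Abort the algorithm after $10\,c\,n\log\log m$ steps. It still succeeds with probability greater than $1/2$.

Given $(\xi,W,\delta)$, build $P_1$ and $P_2$ and run the algorithm. Then output the full word $u$ for which $s_u$ is nearest to the $x$-coordinate of the returned translation. The additional work is $O(n)$. Since $\log r\ge\frac13\log\log m$, for small $c$ and large $m_0$ this procedure is a distribution over trees of depth at most $\frac\kappa2h\log r$.

By Fubini's theorem, some admissible $\xi$ avoids the exceptional set of Lemma 6 for almost every tree. Choose $\delta_1,\ldots,\delta_{L+2}$ in turn. Take each of them below the thresholds required by Lemma 3, and below the threshold required by Lemma 6 for all remaining trees except a set of probability $1/(10(L+2))$. The conclusion of Lemma 6 then holds for a set of trees of probability at least $9/10$.

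For a uniformly random $u$, the procedure outputs $u$ on $I_u$ with probability at most $1/10+1/4<1/2$. By Lemma 3, it does so with probability greater than $1/2$. This is a contradiction. ◻

An exact algorithm can ignore $\varepsilon$, so Theorem 1 applies to it. With $m=n$ the bound is $\Omega(n\log\log n)$.

## 5 A reduction for five and more dimensions

Fix $d\ge5$ and let $k=\lfloor(d+1)/3\rfloor$. In this section the model is the word RAM, and hidden constants may depend on $d$.

We pass through an intermediate problem. We are given affine functions on $\mathbb{R}^{d-1}$, some of which carry colors. A point is *colorful* if, for every color, some function of that color attains the maximum of all the functions at that point. The first reduction encodes truth values by Chinese remaindering, a device that Chen [11] used for inner product problems.

**Lemma 7** *Consider a CNF formula with $N$ variables and $N^{O(1)}$ clauses, each with at most $\lceil\sqrt N\,\rceil$ literals. In $2^{N/k+o(N)}$ time we can construct $n=2^{N/k+o(N)}$ affine functions on $\mathbb{R}^{d-1}$, with $4k-2$ colors and integer coefficients of absolute value $n^{O(1)}$, such that $[0,1]^{d-1}$ contains a colorful point if and only if the formula is satisfiable.*

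*Proof.* Let $b=\lceil2\log_2N\rceil$. Split the variables into $\lceil N/b\rceil$ blocks of size at most $b$, and divide the blocks evenly among classes $1,\ldots,k$. Give each block its own prime between $2^b$ and $2^{b+1}$. For large $N$ there are enough such primes, and they exceed $k$.

Let $f$ be a polynomial of degree less than $k$ such that $f(1),\ldots,f(k)$ are integers. It encodes an assignment: a block of class $i$ with prime $p$ reads its values from the last $b$ bits of $f(i)\bmod p$. By the Chinese remainder theorem, every assignment is encoded by some $f$ with $|f(a)|<R$ for $a=1,\ldots,2k-1$, where $R=2^{N/k+o(N)}$ is a suitable integer.

By Newton's interpolation formula, $f$ takes integer values at all integers, and $(k-1)!\,f$ has integer coefficients. So $a\equiv i\pmod p$ implies $f(a)\equiv f(i)\pmod p$ for each of our primes.

For each clause $C$, choose an integer $0\le a_C\le2^{o(N)}$ such that $a_C\equiv i\pmod p$ for every block that meets $C$, where $i$ and $p$ are the class and the prime of the block. The single integer $f(a_C)$ determines whether the assignment violates $C$. Call the integers that indicate a violation *bad for $C$*. Let $R'=2^{N/k+o(N)}$ be an upper bound on all $|f(a_C)|$ when $|f(1)|,\ldots,|f(k)|\le R$.

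Identify $\mathbb{R}^{3k-2}$ with the pairs $(f,g)$ of real polynomials such that $\deg f\le k-1$, $\deg g\le2k-2$ and $g(0)=0$. Since $3k-2\le d-1$, we can add unused coordinates to reach dimension $d-1$. Write $E=f^2-g$. We take the following functions of $(f,g)$.

- For each $a\in\{1,\ldots,2k-1\}$ and each integer $s\in[-R,R)$, take
$$E(a)-(f(a)-s)(f(a)-s-1),$$
with the color $(a,\ s\bmod2)$.
- For each clause $C$ and each integer $s\in[-R',R']$ that is bad for $C$, take
$$E(a_C)-(f(a_C)-s)^2+1,$$
with no color.

The quadratic terms cancel, so these functions are affine with integer coefficients.

Suppose that $f$ encodes a satisfying assignment and obeys the bound $R$ above. Put $g=f^2-f(0)^2$. Then $E$ is constant, and none of the functions exceeds this constant. For each $a$, the functions with $s=f(a)$ and $s=f(a)-1$ attain it. So $(f,g)$ is colorful.

Conversely, let $(f,g)$ be colorful, and let $z$ be the maximum there. For fixed $a$, the largest colored functions are those for which $s+\frac12$ is nearest to $f(a)$. Two of them attain $z$, so $f(a)$ is an integer in $(-R,R)$ and $E(a)=z$. This holds for $2k-1$ values of $a$, so $E$ is the constant $z$. The uncolored functions are at most $z$, so no $f(a_C)$ is bad for $C$. Hence $f$ encodes a satisfying assignment.

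The colorful point constructed above has coordinates of absolute value $O(R^2)$. Replacing each coordinate by $R''(2u_i-1)$, for a suitable integer $R''=O(R^2)$, moves it into the unit cube. ◻

**Lemma 8** *Consider $n$ affine functions on $\mathbb{R}^{d-1}$ with $O(1)$ colors and integer coefficients of absolute value $n^{O(1)}$. We can decide whether $[0,1]^{d-1}$ contains a colorful point from $\varepsilon$-optimal translations for $O(1)$ pairs of polytopes in $\mathbb{R}^d$. Here $1/\varepsilon=n^{O(1)}$, and each polytope is given by $O(n)$ halfspaces with integer coefficients of absolute value $n^{O(1)}$, computable in $n^{1+o(1)}$ time. The volumes of $O(1)$ such polytopes, with additive error $\varepsilon$, also suffice.*

*Proof.* Adding the same linear function to all the functions does not change the colorful points. So we may assume that all linear coefficients are non-negative. Let the integer $H\ge1$ bound the absolute values of all coefficients, and let the colors be $1,\ldots,c$.

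Let $\varphi$ be the maximum of all the functions. For a non-empty set $S$ of colors, let $\varphi_S$ be the maximum of the functions with colors in $S$. The colorful points are the zeros of $G=\max_j(\varphi-\varphi_{\{j\}})$.

Set $\tau=1/(d!\,(2H)^d)$. The minimum of $G$ on the cube is the value of a linear program in $d$ variables, obtained by selecting one function of each color. By Cramer's rule, this value is zero or at least $\tau$. If it is zero, the Lipschitz bound on $G$ shows that $\{G<\tau\}$ has volume at least $\nu=(\tau/(2dH))^{d-1}$ in the cube. Otherwise this set is empty.

Let $\mu_S(t)$ be the volume of $\{u\in[0,1]^{d-1}:\varphi(u)-\varphi_S(u)<t\}$. This set is the union of the corresponding sets for the single colors in $S$. By inclusion and exclusion,
$$\mathrm{vol}\{G<\tau\}=\sum_{S\neq\emptyset}(-1)^{|S|-1}\mu_S(\tau).$$
It therefore suffices to estimate each $\mu_S(\tau)$ within $(n^2+2)\gamma$, where $\gamma=\nu/(2^{c+2}(n^2+2))$.

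The function $\mu_S$ is $n^2$-Lipschitz on $(0,1)$. Indeed, $\varphi-\varphi_S$ agrees at each point with one of at most $n^2$ affine functions with integer coefficients. A constant one takes no value in $(0,1)$. A non-constant one takes values in an interval of length $\ell$ on a part of the cube of volume at most $\ell$.

Write $|u|=(|u_1|,\ldots,|u_{d-1}|)$ and $K=dH+4$. Define
$$P_1=\{(u,z):\ u\in[-1,1]^{d-1},\ \ \varphi_S(|u|)+\tau\le z\le K\},$$
$$P_2=\{(u,z):\ u\in[-1,1]^{d-1},\ \ \varphi(|u|)\le z\le K+\gamma(1-|u_1|)\}.$$
As the linear coefficients are non-negative, these are convex polytopes given by $O(n)$ halfspaces. For $|t|\le1$, the translation $(0,t)$ has overlap $2^{d-1}F(t)$, where
$$F(t)=\int_{[0,1]^{d-1}}\Big(K+\min\{t,\gamma(1-u_1)\}-\max\{\varphi_S(u)+\tau+t,\ \varphi(u)\}\Big)\,du .$$
The function $F$ is continuously differentiable in a neighborhood of $[0,\gamma]$, and on this interval
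$$F'(t)=1-t/\gamma-\mu_S(\tau+t).\tag{4}$$
Since $F'(0)\ge0\ge F'(\gamma)$, the derivative vanishes at some $t^*\in[0,\gamma]$. By log-concavity and Lemma 1, the translation $(0,t^*)$ is optimal.

Set $\varepsilon=\gamma^3$. Given an $\varepsilon$-optimal translation, project it onto the last axis and move it to the nearest point $t\in[0,\gamma]$. Neither step decreases the overlap. By (4) and the monotonicity of $\mu_S$,
$$F(t^*)-F(t)\ge(t-t^*)^2/(2\gamma),$$
so $|t-t^*|\le2\gamma^2$. As $1-t^*/\gamma=\mu_S(\tau+t^*)$, the number $1-t/\gamma$ is within $(n^2+2)\gamma$ of $\mu_S(\tau)$.

For the last assertion, $2^{d-1}F(0)$ and $2^{d-1}F(\gamma^2)$ are volumes of polytopes. Suppose that we know them with error $\varepsilon$. By (4), the resulting value of $1-(F(\gamma^2)-F(0))/\gamma^2$ is again within $(n^2+2)\gamma$ of $\mu_S(\tau)$. ◻

**Theorem 2** *For every $d\ge5$ there is a constant $C$ with the following property. Let $k=\lfloor(d+1)/3\rfloor$ and $\lambda\ge1$. Suppose that an $n^{-C}$-optimal translation can be found in $O(n^\lambda)$ time on a word RAM for any two polytopes in $\mathbb{R}^d$ given by $n$ halfspaces with integer coefficients of absolute value at most $n^C$. Then satisfiability of CNF formulas with $N$ variables and $N^{O(1)}$ clauses of any width can be decided in $2^{(\lambda/k+o(1))N}$ time. The same conclusion holds if the volume of one such polytope can be computed with additive error $n^{-C}$ in $O(n^\lambda)$ time.*

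*Proof.* We first apply Schuler's width reduction [19]. While some clause has more than $w=\lceil\sqrt N\,\rceil$ literals, select $w$ of them and branch. In the first branch, shorten the clause to the selected literals. In the second, set all the selected literals to false. The formula is satisfiable if and only if one of the branches is.

Along any path, the first branch is taken at most once per clause, and the second at most $\sqrt N$ times. So we obtain $2^{O(\sqrt N\log N)}$ formulas of width at most $w$. By Lemmas 7 and 8, each of them can be decided in $2^{\lambda N/k+o(N)}$ time. ◻

The volume of a polytope with $n$ facets in $\mathbb{R}^5$ can be computed with $O(n^2)$ arithmetic operations by constructing the polytope [10]. So the exponent $2$ for volume in $\mathbb{R}^5$ cannot be lowered without an exponential speedup for CNF satisfiability.

## 6 Discussion

In our model, maximum overlap takes linear time in the plane and superlinear time in space. A polylogarithmic gap remains between Theorem 1 and the upper bounds. Is $\Omega(n\log n)$ time necessary?

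The proof of Theorem 1 has two limits. It uses coordinates of very different magnitudes, so it gives no bound for inputs of bounded precision. It also evaluates the tested polynomials far from the inputs that reach them, and we do not know how to do this when a number may depend on arbitrarily many root extractions.

In higher dimensions, Theorem 2 reaches the exponent $\lfloor d/2\rfloor$ only for $d=5$. For $d\ge6$, we do not know whether the right exponent is closer to $d/3$ or to $d/2$.
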